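\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{\Large\textbf{Consistency of Thin-Plate Splines between Riemannian Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
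We determine when thin-plate spline regression between compact Riemannian manifolds is universally consistent. The estimator, due to Steinke, Hein and Sch\"olkopf, minimizes squared geodesic error plus the integrated squared norm of the covariant Hessian. For an arbitrary closed target we give a necessary and sufficient analytic condition. For normal homogeneous targets, which include spheres, tori, rotation groups and Grassmannians, the condition is that the input manifold has dimension at most three and no nonzero parallel vector field. Thus the method is universally consistent on every curved surface, but not on an interval or a square. The proof applies Korn's inequality to the momentum form of a map. When a parallel field exists and $d\leq3$, a cap $V_n\to\infty$ on the Dirichlet energy restores consistency exactly when $\log V_n=o(n)$. Under a quadratic growth condition on the risk, the consistent estimators attain the minimax rate $n^{-4/(4+d)}$ in input dimension $d$ and recover the homotopy class of the regression map.
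\end{abstract}

\section{Introduction}

The bending of a map $\phi:\M\to\N$ between Riemannian manifolds is measured by its covariant Hessian $\nabla d\phi$. We write
\begin{equation*}
\HH(\phi)=\int_\M|\nabla d\phi|^2,\qquad \DD(\phi)=\int_\M|d\phi|^2
\end{equation*}
for the Hessian (or Eells) energy and the Dirichlet energy. Between Euclidean spaces, $\HH$ is the thin-plate penalty. When $\M$ is an interval, it is the total squared acceleration of a curve in $\N$.

Let $(X_i,Y_i)$, $i=1,\cdots,n$, be independent samples from a law $P$ on $\M\times\N$, and let $\rho$ be the geodesic distance on $\N$. The risk of a map is $R(\phi)=\E\,\rho(Y,\phi(X))^2$, and the Bayes risk $R^*$ is its infimum over measurable maps. Steinke, Hein and Sch\"olkopf \cite{sh,shs} proposed to learn $\phi$ by minimizing
\begin{equation*}
\LL(\phi)=R_n(\phi)+\lambda\cdot\HH(\phi),\qquad R_n(\phi)=\frac1n\sum_{i=1}^n\rho(Y_i,\phi(X_i))^2,
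\end{equation*}
where $\lambda=\lambda_n>0$. The infimum need not be attained, so we call any measurable choice of a smooth map $\hat\phi$ with $\LL(\hat\phi)\leq\inf\LL+\lambda$ a \textit{spline estimator}. Our positive and negative results hold for every such choice, and hence for any more accurate minimization. An estimator is \textit{universally consistent} if $R(\hat\phi)\to R^*$ in probability for every $P$.

For real responses, consistency and rates are classical \cite{utreras,vdg}. They rest on the fact that the penalty controls a function up to an affine term. The paper \cite{shs} closes with open problems that have no such Euclidean counterpart. Maps between manifolds fall into homotopy classes, and the maps of zero penalty may have infinite capacity, as $x\mapsto kx$ on the circle shows. This leaves a basic question: for which pairs $(\M,\N)$ is the method consistent, and when it is, does it converge at the optimal rate and find the correct homotopy class?

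In Section 3 we show that universal consistency is possible exactly when $d=\dim\M\leq3$ and $\DD$ is bounded on the sublevel sets of $\HH$. In Section 4 we decide this condition for all normal homogeneous targets. The answer does not depend on which such target is used:
\begin{equation*}
\text{universal consistency}\iff d\leq3\text{ and }\M\text{ has no nonzero parallel vector field.}
\end{equation*}
The main step is the inequality $\DD\leq C(1+\HH)$, which holds with no boundary condition and with one constant for all homotopy classes.

In Section 5 we study \textit{restricted} spline estimators, for which both $\hat\phi$ and the infimum are confined to $\{\DD\leq V_n\}$. When a parallel field exists, the threshold for consistency is $\log V_n=o(n)$. The failure is thus caused entirely by maps of exponentially large speed. We then prove the minimax rate and the recovery of the homotopy class, for both kinds of estimator.

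\bigskip
Splines with values in a manifold go back to \cite{noakes}, and have mostly been studied as variational problems; see \cite{lintran} for recent existence results. Heeren, Rumpf and Wirth \cite{hrw} show that winding can prevent an interpolating spline curve from existing, and restore existence with a first order term. Statistical guarantees for manifold-valued responses are available for other estimators, notably local averaging and local regression \cite{hein,lin,pm,schotz}, and total variation penalties on an interval \cite{linmuller}. Hessian penalties for maps from a manifold into Euclidean space are studied in \cite{meng}. We know of no earlier characterization of consistency, or rate of convergence, for the intrinsic thin-plate spline with a compact target.

The one-form used in Section 4 is the Noether current of harmonic map theory \cite{helein}, and Killing fields of the target have also been used for second order energies \cite{hm}. Our contribution there is to combine it with Korn's inequality and to show that its blow-up limits are parallel. The peeling argument of Section 5.2 is standard \cite{vdg}.

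Throughout, $\M$ is compact and connected, possibly with boundary or corners, and $\N$ is closed and connected with diameter $D$. Both are smooth and of positive dimension. Volumes are normalized to one, and $\rho_2(\phi,\psi)^2=\int_\M\rho(\phi,\psi)^2$. Maps are smooth unless called measurable. The constants $c,C$ never depend on $n$. We call $\lambda_n$ \textit{admissible} if $\lambda_n\to0$ and $n\lambda_n^{d/2}\to\infty$. For $d\leq3$, an example is $\lambda_n=n^{-4/(4+d)}$.

\section{Theory}

\subsection{The Hessian Energy}

If $\gamma$ is a geodesic and $u$ is a function on $\M$, the chain rule gives
\begin{equation}\label{chain}
\nabla d(\gamma\circ u)=\dot\gamma(u)\Hess u.
\end{equation}
Take minimizing geodesics $\gamma_j:[0,1]\to\N$ from a common point $y_0$ to points $y_j$, and smooth functions $\chi_j:\M\to[0,1]$ with disjoint supports. The \textit{bump map} equal to $\gamma_j\circ\chi_j$ on $\supp\chi_j$ and to $y_0$ elsewhere is smooth. By (\ref{chain}), its energy $\HH$ is at most $D^2\sum_j\int|\Hess\chi_j|^2$.

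We also use Kato's inequality, $|\nabla|d\phi||\leq|\nabla d\phi|$ almost everywhere. Fix a smooth embedding $\N\subset\mathbb{R}^q$, which need not be isometric. The Hessian of $\phi$ as an $\mathbb{R}^q$-valued function is bounded by $C(|\nabla d\phi|+|d\phi|^2)$. For $d\leq3$, Kato's inequality and the embedding $W^{1,2}\subset L^4$ give $\norm{d\phi}_{L^4}^2\leq C(\DD(\phi)+\HH(\phi))$. Therefore
\begin{equation}\label{sobolev}
\norm{\phi}_{W^{2,2}}\leq C\,(1+\DD(\phi)+\HH(\phi)).
\end{equation}

\subsection{Covering Numbers}

Let $d\leq3$. By the theorem of Birman and Solomyak \cite{bs}, applied in charts, the unit ball of $W^{2,2}(\M)$ is covered by $\exp(C\delta^{-d/2})$ balls of radius $\delta$ in $L^\infty$. Likewise, the unit ball of $W^{1,2}(\M)$ is covered by $\exp(C\delta^{-d})$ balls of radius $\delta$ in $L^4$. Write $\mathsf{N}(\delta,\Phi)$ for the covering number of a class $\Phi$ in the uniform metric. By (\ref{sobolev}), for $s\geq1$ the class $\{\DD+\HH\leq s\}$ is equicontinuous and
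\begin{equation}\label{entropy}
\log\mathsf{N}(\delta,\{\DD+\HH\leq s\})\leq C(s/\delta)^{d/2}.
\end{equation}

\begin{defn}
A sequence of classes $\Psi_n$ is \textit{small} if $\log\mathsf{N}(\delta,\Psi_n)=o(n)$ for every $\delta>0$.
\end{defn}

The loss is bounded by $D^2$ and is $2D$-Lipschitz. Hence for a small sequence and any $\delta>0$, Hoeffding's inequality on a net gives
\begin{equation}\label{ulln}
\PP\Big(\sup_{\Psi_n}|R_n-R|>\delta\Big)\leq Ce^{-cn},
\end{equation}
with constants independent of $P$. Comparison with a constant map shows that every restricted spline estimator lies in
\begin{equation*}
\Phi_n=\{\HH\leq s_n,\ \DD\leq V_n\},\qquad s_n=1+D^2/\lambda_n.
\end{equation*}
The unrestricted estimator is the case $V_n=\infty$. For admissible $\lambda_n$ we have $s_n^{d/2}=o(n)$.

\begin{prop}\label{consistency}
Suppose $\lambda_n\to0$, $V_n\to\infty$ or $V_n=\infty$, and $\Phi_n$ is small. Then $R(\hat\phi)\to R^*$ almost surely for every $P$.
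\end{prop}
\begin{proof}
A fixed smooth $\psi$ belongs to $\Phi_n$ for large $n$, and then
\begin{equation}\label{basic}
R(\hat\phi)\leq R(\psi)+\lambda_n(\HH(\psi)+1)+2\sup_{\Phi_n}|R_n-R|.
\end{equation}
By (\ref{ulln}) and the Borel--Cantelli lemma, $\limsup R(\hat\phi)\leq R(\psi)$ almost surely. Now a measurable map is uniformly close to one with finitely many values $y_j$. The level sets of the latter contain disjoint compact sets carrying almost all of the law of $X$. Bump maps with $\chi_j=1$ on these sets show that $\inf_\psi R(\psi)=R^*$.
\end{proof}

\subsection{Homogeneous Spaces}

Let a compact connected Lie group $G$ act transitively on $\N$, and let $Q$ be an $\mathrm{Ad}$-invariant inner product on its Lie algebra $\g$. Each $\xi\in\g$ generates a vector field $\xi^\#$. Write $e_y:\g\to T_y\N$ for the map $\xi\mapsto\xi^\#(y)$.

\begin{defn}
$\N$ is \textit{normal homogeneous} if $G$ and $Q$ can be chosen so that every $e_y$ is an isometry on $(\ker e_y)^\perp$.
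\end{defn}

The class contains all compact symmetric spaces, such as round spheres, flat tori, $SO(k)$, Grassmannians and the planar shape spaces $\mathbb{CP}^k$. It also contains Stiefel and flag manifolds with their canonical metrics, and is closed under products. The group $G$ acts by isometries. By the equivariant embedding theorem \cite{mostow}, we may assume that $G\subset SO(q)$ and that $\N$ is an orbit in $\mathbb{R}^q$, so that $\xi^\#(y)=\xi y$.

The adjoints $\mu_y=e_y^*:T_y\N\to\g$ are isometric embeddings and define a $\g$-valued one-form $\mu$. The operator $P_y=\mu_ye_y$ is the orthogonal projection onto the range of $\mu_y$. We call $\omega_\phi=\phi^*\mu$ the \textit{momentum form} of $\phi$. Our convention is $d\omega(v,w)=(\nabla_v\omega)(w)-(\nabla_w\omega)(v)$.

\begin{prop}\label{momentum}
The form $\omega=\omega_\phi$ satisfies $d\phi(v)=\omega(v)\phi$ and
\begin{equation*}
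|\omega|=|d\phi|,\qquad|\Sym\nabla\omega|=|\nabla d\phi|,\qquad d\omega(v,w)=(2I-P_\phi)[\omega(v),\omega(w)].
\end{equation*}
\end{prop}
\begin{proof}
The first two identities follow from $e_y\mu_y=I$. Differentiating $Q(\omega(w),\xi)=\langle d\phi(w),\xi^\#\rangle$ gives
\begin{equation*}
Q((\nabla_v\omega)(w),\xi)=\langle\nabla d\phi(v,w),\xi^\#\rangle+\langle d\phi(w),\nabla_{d\phi(v)}\xi^\#\rangle.
\end{equation*}
The first term is symmetric in $v,w$. The second is skew because $\xi^\#$ is a Killing field. Thus $\Sym\nabla\omega=\mu(\nabla d\phi)$.

For the last identity, note that $\mu(\eta^\#)=P_y\eta$ and $P_{gy}=\mathrm{Ad}_gP_y\mathrm{Ad}_g^{-1}$. The derivative of $\mu(\eta^\#)$ along $\xi^\#$ is therefore $[\xi,P_y\eta]-P_y[\xi,\eta]$. Since $[\xi^\#,\eta^\#]=-[\xi,\eta]^\#$, we obtain
\begin{equation*}
d\mu(\xi^\#,\eta^\#)=[\xi,P_y\eta]+[P_y\xi,\eta]-P_y[\xi,\eta].
\end{equation*}
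Take $\xi=\omega(v)$ and $\eta=\omega(w)$, which are fixed by $P_\phi$.
\end{proof}

So $\HH(\phi)$ is the energy of linear elasticity, evaluated at $\omega_\phi$. We will apply the following result to each component of $\omega_\phi$.

\begin{thm}[Korn's inequality, see \cite{cj}]\label{korn}
The one-forms $\kappa\in W^{1,2}$ on $\M$ with $\Sym\nabla\kappa=0$, called Killing forms, are smooth in the interior and form a finite-dimensional space. For every one-form $\eta\in W^{1,2}$ there is a Killing form $\kappa$ with
\begin{equation*}
\norm{\eta-\kappa}_{W^{1,2}}\leq C\norm{\Sym\nabla\eta}_{L^2}.
\end{equation*}
\end{thm}

Corners cause no difficulty. In a chart, $\Sym\nabla\eta$ differs from the Euclidean symmetrized gradient by a term of order zero, so the inequality follows from the Euclidean one on Lipschitz domains and Rellich's theorem.

\section{Splines with General Targets}

We first ask how a map can have small Hessian energy and large Dirichlet energy. Such a map moves quickly along nearly geodesic paths, and a geodesic cannot linger near a point. The next result makes this quantitative.

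\begin{prop}\label{local}
There is $\epsilon_0>0$, depending only on $\N$, with the following property. For every nonempty open $U\subset\M$ there is $K_U$ such that
\begin{equation*}
\int_U\rho(\phi,y)^2\leq\epsilon_0\vol(U)\ \text{ for some }y\in\N\quad\Longrightarrow\quad\DD(\phi)\leq K_U(1+\HH(\phi)).
\end{equation*}
\end{prop}
\begin{proof}
Cut off $\rho(\cdot,y)^2$ outside a small ball. This gives a smooth function $F$ on $\N$, bounded in $C^2$ uniformly in $y$, such that $\Hess F(z)\geq(1-C_0\rho(z,y)^2)I$ for all $z$. Here $C_0$ depends only on $\N$. Choose a smooth $0\leq\chi\leq1$, compactly supported in $U\setminus\partial\M$, with $\int\chi\geq\vol(U)/2$. Integrating
\begin{equation*}
\Delta(F\circ\phi)=\tr\Hess F(d\phi,d\phi)+dF(\tr\nabla d\phi)
\end{equation*}
against $\chi$ and moving the Laplacian onto $\chi$, we get
\begin{equation*}
\int\chi|d\phi|^2-C_0\int\chi\,\rho(\phi,y)^2|d\phi|^2\leq C_U\big(1+\HH(\phi)^{1/2}\big).
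\end{equation*}
Write $|d\phi|=m+\zeta$, where $m$ is the mean over $\M$. The Kato and Poincar\'e inequalities give $\int\zeta^2\leq C\HH(\phi)$. Since $m^2/2-\zeta^2\leq|d\phi|^2\leq2m^2+2\zeta^2$, the left side above is at least
\begin{equation*}
m^2\vol(U)\left(\tfrac14-2C_0\epsilon_0\right)-C\HH(\phi).
\end{equation*}
Take $\epsilon_0=1/(16C_0)$ and use $\DD(\phi)=m^2+\int\zeta^2$.
\end{proof}

This has two consequences, concerning overfitting and underfitting respectively.

\begin{cor}\label{over}
For every measurable $\phi_0$ there are $c_0,K>0$, independent of $P$, such that:
\begin{enumerate}
\item[(a)] If $\rho_2(\phi,\phi_0)^2\leq c_0$, then $\DD(\phi)\leq K(1+\HH(\phi))$.
\item[(b)] Let $d\leq3$, $\delta>0$ and $h_n^{d/2}=o(n)$. With probability tending to one, every $\phi$ with $\HH(\phi)\leq h_n$ and $R_n(\phi)\leq R^*-\delta$ satisfies $\rho_2(\phi,\phi_0)^2>c_0$.
\end{enumerate}
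\end{cor}
\begin{proof}
At a Lebesgue point of $\phi_0$ we find a ball $U$ and a point $y$ with $\int_U\rho(\phi_0,y)^2\leq\epsilon_0\vol(U)/4$. Then (a) holds with $c_0=\epsilon_0\vol(U)/4$. By (a) and (\ref{entropy}), the classes $\{\HH\leq h_n,\ \rho_2(\cdot,\phi_0)^2\leq c_0\}$ are small. As $R\geq R^*$, part (b) follows from (\ref{ulln}).
\end{proof}

\begin{cor}\label{under}
For every $s\geq0$ and every nonconstant geodesic $\gamma$, there is a smooth $\phi^*$ with values in $\gamma$ such that $\inf\{\rho_2(\phi,\phi^*):\HH(\phi)\leq s\}>0$.
\end{cor}
\begin{proof}
Fix a small ball $U$. Take $\phi^*=\gamma\circ u$, where $u$ vanishes on $U$ and oscillates elsewhere so that $\DD(\phi^*)>K_U(1+s)$. If $\rho_2(\phi_k,\phi^*)\to0$ and $\HH(\phi_k)\leq s$, then $\DD(\phi_k)\leq K_U(1+s)$ for large $k$. This contradicts the lower semicontinuity of $\DD$ under $L^2$ convergence.
\end{proof}

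We can now reduce the statistical question to a deterministic one.

\begin{thm}\label{criterion}
The following conditions are equivalent:
\begin{enumerate}
\item[(i)] For some sequence $\lambda_n$, some spline estimator is universally consistent.
\item[(ii)] For some sequence $\lambda_n$, every spline estimator is universally consistent.
\item[(iii)] $d\leq3$, and $\DD$ is bounded on $\{\HH\leq s\}$ for every $s$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (iii). Let $\lambda_n\to0$ so slowly that the supremum of $(\DD+\HH)^{d/2}$ over $\{\HH\leq s_n\}$ is $o(n)$. Then (ii) follows from (\ref{entropy}) and Proposition \ref{consistency}. Clearly (ii) implies (i). It remains to refute (i) when (iii) fails. We take $X$ uniform throughout.

\textit{Case 1: $d\geq4$.} Let $r_i$ be the distance to $X_i$. Put $\chi_i=\chi(\log r_i/\log\delta)$, where $\chi:\mathbb{R}\to[0,1]$ is smooth, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. As $\delta\to0$,
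\begin{equation*}
\int|\Hess\chi_i|^2\leq\frac{C}{\log^2\delta}\int_{\delta^2}^{\delta}r^{d-5}\,dr\longrightarrow0.
\end{equation*}
Bump maps through the data thus show that $\inf\LL=0$ almost surely, so $\HH(\hat\phi)\leq1$. The estimator is inconsistent for $Y=\phi^*(X)$, with $\phi^*$ from Corollary \ref{under}.

\textit{Case 2: $\liminf\lambda_n>0$.} Here $\HH(\hat\phi)\leq s_n$ is bounded, and Corollary \ref{under} applies again.

\textit{Case 3: $d\leq3$ and $\lambda_n\to0$ along a subsequence.} Since (iii) fails, there are $\phi_k$ with $\HH(\phi_k)\leq s$ and $\DD(\phi_k)\to\infty$. After extraction they generate a Young measure \cite{ball}. That is, there are probability measures $\nu_x$ on $\N$ such that $g\circ\phi_k$ converges weak-$*$ in $L^\infty(\M)$ to $x\mapsto\int g\,d\nu_x$, for every continuous $g$. If almost every $\nu_x$ were a point mass, $\phi_k$ would converge in $L^2$, contradicting Corollary \ref{over}(a).

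Choose a measurable $\phi_0$ with $\phi_0(x)\in\supp\nu_x$, and let $c_0$ be its constant in Corollary \ref{over}. Fix $p>0$ with $(1-p)c_0>pD^2$. Given $X=x$, let $Y$ have law $(1-p)\delta_{\phi_0(x)}+p\nu_x$. Then $0<R^*\leq pD^2$.

We claim that $\inf_kR_n(\phi_k)=0$ almost surely. Let $O_1,\cdots,O_n$ belong to a countable base of $\N$, and choose continuous $g_i\geq0$ with $\{g_i>0\}=O_i$. Testing against product functions shows that
\begin{equation*}
\prod_ig_i(\phi_k(x_i))\longrightarrow\prod_i\int g_i\,d\nu_{x_i}\quad\text{weak-$*$ in }L^\infty(\M^n).
\end{equation*}
On the set where the left side vanishes for all $k$, the right side vanishes almost everywhere. Now $Y_i\in\supp\nu_{X_i}$. So almost surely, whenever $Y_i\in O_i$ for all $i$, some $k$ has $\phi_k(X_i)\in O_i$ for all $i$. This proves the claim.

Consequently $\inf\LL\leq\lambda_ns$, so $\HH(\hat\phi)\leq s+1$ and $R_n(\hat\phi)\leq(s+1)\lambda_n$. Along the subsequence, Corollary \ref{over}(b) gives $R(\hat\phi)\geq(1-p)c_0>R^*$ with probability tending to one.
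\end{proof}

\bigskip
One obstruction to (iii) is present for every target. Suppose $\M$ has a nonzero parallel vector field, and let $\alpha$ be its dual one-form, which is closed. By the Lyusternik--Fet theorem \cite{kling}, $\N$ has a closed geodesic $\gamma:\mathbb{R}/\mathbb{Z}\to\N$, with length $\ell>0$ and image $\Gamma$. We wind $\M$ around $\Gamma$ in the direction of $\alpha$, correcting for the periods of $\alpha$.

Choose $\theta_1,\cdots,\theta_b:\M\to\mathbb{R}/\mathbb{Z}$ whose differentials form a basis of $H^1(\M;\mathbb{R})$, and write $\alpha=df+\sum_j\tau_jd\theta_j$. For $t\in\mathbb{R}$ let $m_j$ be an integer nearest to $t\tau_j$. Put $\norm{t\tau}=\max_j|m_j-t\tau_j|$, read as zero if $b=0$, and define
\begin{equation*}
\psi_t=\gamma\circ u_t,\qquad u_t=tf+\sum_jm_j\theta_j\pmod 1.
\end{equation*}
Then $du_t=t\alpha+\sum_j(m_j-t\tau_j)d\theta_j$. Let $\Theta=f+\sum_j\tau_j\tilde\theta_j$, where $\tilde\theta_j\in[0,1)$ represents $\theta_j$. By (\ref{chain}) and $\nabla\alpha=0$,
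\begin{equation}\label{wind}
\rho\big(\psi_t(x),\gamma(t\Theta(x))\big)\leq\ell b\norm{t\tau},\qquad\HH(\psi_t)\leq C\norm{t\tau}^2,\qquad\DD(\psi_t)\asymp t^2\ \text{ as }t\to\infty.
\end{equation}
In particular (iii) fails. The following extension of the circle example in \cite{shs} shows that quite ordinary laws are affected.

\begin{prop}\label{alias}
Suppose $\M$ has a nonzero parallel vector field and $X$ has a density. Then almost surely, for all $\lambda$ at once, $\inf\LL\leq n^{-1}\sum_i\rho(Y_i,\Gamma)^2$.
\end{prop}
\begin{proof}
Locally, $\Theta$ differs from a primitive of $\alpha$ by a function with countably many values. As $\alpha$ vanishes nowhere, $\Theta(X)$ has no atoms. So almost surely every integer relation $\sum_jk_j\tau_j+\sum_il_i\Theta(X_i)=0$ has all $l_i=0$. By Kronecker's theorem \cite{cassels}, the closure of the line $t\mapsto t(\tau,\Theta(X_1),\cdots,\Theta(X_n))$ modulo one contains $\{0\}\times(\mathbb{R}/\mathbb{Z})^n$. By (\ref{wind}), the values $\psi_t(X_i)$ then approach any prescribed points of $\Gamma$ while $\HH(\psi_t)\to0$.
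\end{proof}

If $Y\in\Gamma$, this forces $\HH(\hat\phi)\leq1$. By Corollary \ref{under}, even a data-driven choice of $\lambda$ cannot give universal consistency. Also, let $d\leq3$ and let $\lambda_n$ be admissible. By Corollary \ref{over}(b), $\hat\phi$ has no fixed $L^2$ limit whenever $\E\,\rho(Y,\Gamma)^2<R^*$. For responses on a circle, this is every law with nonzero noise.

Our central result is that for the usual targets there is no other obstruction.

\begin{thm}\label{mainthm}
Let $\N$ be normal homogeneous. The conditions of Theorem \ref{criterion} hold if and only if $d\leq3$ and $\M$ has no nonzero parallel vector field. In that case, for every admissible $\lambda_n$, every spline estimator satisfies $R(\hat\phi)\to R^*$ almost surely for every $P$.
\end{thm}

A parallel field lies in the kernel of the Ricci tensor, and on a closed manifold it defines a nonzero cohomology class. So the theorem gives consistency on every surface which is not flat, and on every closed three-manifold with first Betti number zero. It gives inconsistency on curves, Euclidean domains, cylinders and flat tori.

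\section{Splines with Homogeneous Targets}

\subsection{A Coercivity Inequality}

By Korn's inequality, the momentum form of a fast map with small Hessian energy is close to a Killing form. This alone is not enough, since a domain such as the sphere has many Killing forms. We use the formula for $d\omega$ to exclude all but the parallel ones.

\begin{thm}\label{coercive}
Let $\N$ be normal homogeneous, and let $\M$, of any dimension, have no nonzero parallel vector field. Then there is $C$ such that
\begin{equation*}
\DD(\phi)\leq C\,(1+\HH(\phi))\quad\text{for all }\phi:\M\to\N.
\end{equation*}
\end{thm}
\begin{proof}
Otherwise there are $\phi_k$ with $r_k=\DD(\phi_k)^{1/2}\to\infty$ and $\HH(\phi_k)/r_k^2\to0$. Set $\eta_k=\omega_{\phi_k}/r_k$. By Proposition \ref{momentum}, $\norm{\eta_k}_{L^2}=1$ and $\norm{\Sym\nabla\eta_k}_{L^2}\to0$. By Theorem \ref{korn}, a subsequence converges strongly in $W^{1,2}$ to a $\g$-valued Killing form $\kappa\neq0$. Extracting again, $\eta_k\to\kappa$ and $d\eta_k\to d\kappa$ pointwise on a set $\Omega$ of interior points of full measure. We will show that $d\kappa=0$.

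\textit{Step 1: the values of $\kappa$ at a point commute.} Fix $x\in\Omega$ and $v,w\in T_x\M$, and put $W_k=r_k[\eta_k(v),\eta_k(w)]$. Then $d\eta_k(v,w)=(2I-P_{\phi_k(x)})W_k$. The operator $2I-P_y$ is symmetric with eigenvalues in $\{1,2\}$, so
\begin{equation}\label{positive}
|W_k|\leq|d\eta_k(v,w)|,\qquad Q(W_k,d\eta_k(v,w))\geq\tfrac12|d\eta_k(v,w)|^2.
\end{equation}
Thus $W_k$ is bounded. Since $r_k\to\infty$, we get $[\kappa(v),\kappa(w)]=0$, and by continuity this holds throughout the interior.

Take the covariant derivative of this tensor identity in the direction $w$. The Killing equation gives $(\nabla_w\kappa)(w)=0$ and $(\nabla_w\kappa)(v)=-(\nabla_v\kappa)(w)$. Hence
\begin{equation}\label{commute}
[(\nabla_v\kappa)(w),\kappa(w)]=0.
\end{equation}

\textit{Step 2: generically, $d\kappa(v,w)$ is a polynomial in $\kappa(w)$.} Recall that $\kappa(w)$ is a skew $q\times q$ matrix. Its number of distinct eigenvalues is a bounded, lower semicontinuous, integer-valued function of $(x,w)$. It is therefore locally constant on a dense open subset $\mathcal{U}$ of the tangent bundle of the interior.

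Fix $(x,w)\in\mathcal{U}$ and $v\in T_x\M$. Let $w(t)$ be the parallel transport of $w$ along a curve with initial velocity $v$, and set $A(t)=\kappa(w(t))$. Then
\begin{equation*}
A'(0)=(\nabla_v\kappa)(w)=\tfrac12d\kappa(v,w).
\end{equation*}
Near $t=0$ no eigenvalue splits, so the distinct eigenvalues $z_j(t)$ and their spectral projections $\Pi_j(t)$ are smooth. Differentiating $(A-z_j)\Pi_j=0$ and multiplying on the left by $\Pi_j$ gives $\Pi_jA'\Pi_j=z_j'\Pi_j$. By (\ref{commute}), $A'(0)$ commutes with each $\Pi_j(0)$. Thus $A'(0)=\sum_jz_j'(0)\Pi_j(0)$, which is a polynomial in $A(0)$. Taking real parts of the coefficients, we find a real polynomial $p$ with
\begin{equation*}
d\kappa(v,w)=p(\kappa(w)).
\end{equation*}

\textit{Step 3: conclusion.} Suppose in addition that $x\in\Omega$. Let $\pi$ be the projection of real $q\times q$ matrices onto $\g$, orthogonal for the Frobenius inner product. For $\xi\in\g$, the map $[\xi,\cdot\,]$ is skew for this product and preserves $\g$, so it commutes with $\pi$. Put $Z_k=\pi\big(p(\eta_k(w))\big)$. Then $[\eta_k(w),Z_k]=0$ and $Z_k\to d\kappa(v,w)$. By the invariance of $Q$,
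\begin{equation*}
Q(W_k,Z_k)=r_k\,Q\big(\eta_k(v),[\eta_k(w),Z_k]\big)=0.
\end{equation*}
Together with (\ref{positive}) and the boundedness of $W_k$, this yields
\begin{equation*}
\tfrac12|d\eta_k(v,w)|^2\leq Q\big(W_k,\,d\eta_k(v,w)-Z_k\big)\longrightarrow0.
\end{equation*}
So $d\kappa(v,w)=0$ for all $v$ and a dense set of $(x,w)$, and hence everywhere. As $\Sym\nabla\kappa=0$ too, $\kappa$ is parallel, and it extends smoothly to the boundary by parallel transport. A nonzero component of $\kappa$ is dual to a parallel vector field, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{mainthm}}

\begin{proof}
If $d\geq4$, condition (iii) of Theorem \ref{criterion} fails. If $\M$ has a nonzero parallel field, it fails by (\ref{wind}). Otherwise it holds by Theorem \ref{coercive}, which moreover places $\Phi_n$ inside $\{\DD+\HH\leq Cs_n\}$. For admissible $\lambda_n$ these classes are small by (\ref{entropy}), and Proposition \ref{consistency} applies.
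\end{proof}

\begin{rmk}
Some hypothesis on the target is needed. The Hantzsche--Wendt manifold is a closed flat three-manifold with first Betti number zero, so it has no nonzero parallel field. Like every closed flat manifold, it has an expanding affine self-map \cite{es}. The iterates have $\HH=0$ and $\DD\to\infty$, so (iii) fails when $\M$ and $\N$ both equal this manifold. Outside the normal homogeneous class, Theorem \ref{criterion} still decides consistency, but we do not have a purely geometric form of its condition.
\end{rmk}

\section{Restricted Splines}

\subsection{The Threshold}

Domains with a parallel field include the most common ones. We now determine how weak a cap $\DD\leq V_n$ suffices on them.

\begin{thm}\label{threshold}
Let $\N$ be normal homogeneous, let $d\leq3$, and let $\M$ have a nonzero parallel vector field. Let $\lambda_n$ be admissible and $V_n\to\infty$. If $\log V_n=o(n)$, every restricted spline estimator is universally consistent. Otherwise none is.
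\end{thm}
\begin{proof}
\textit{Sufficiency.} We show that for $s\geq1$, $V\geq2$ and $\delta\leq1$,
\begin{equation}\label{logentropy}
\log\mathsf{N}(\delta,\{\HH\leq s,\ \DD\leq V\})\leq C\log V+C(\sqrt s/\delta)^d.
\end{equation}
Then $\Phi_n$ is small and Proposition \ref{consistency} applies.

View two maps $\phi,\psi$ as $\mathbb{R}^q$-valued. Since $\omega_\phi$ takes values in skew matrices,
\begin{equation*}
\tfrac12\,d|\phi-\psi|^2=\langle\phi-\psi,\ \omega_\phi\phi-\omega_\psi\psi\rangle=\langle\phi-\psi,\ (\omega_\phi-\omega_\psi)\psi\rangle.
\end{equation*}
The gradient of $|\phi-\psi|$ is thus at most $C|\omega_\phi-\omega_\psi|$ almost everywhere, whatever the speed of the two maps. Fix $x_0\in\M$. As $4>d$, Morrey's inequality gives
\begin{equation*}
\sup_\M|\phi-\psi|\leq|\phi(x_0)-\psi(x_0)|+C\norm{\omega_\phi-\omega_\psi}_{L^4}.
\end{equation*}
By Theorem \ref{korn}, the momentum form of a map in our class is a Killing form of norm at most $C(\sqrt V+\sqrt s)$, plus a remainder of $W^{1,2}$ norm at most $C\sqrt s$. Cover the values $\phi(x_0)$ and the Killing forms by finite-dimensional nets, and cover the remainders in $L^4$ as in Section 2.2. This proves (\ref{logentropy}).

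\textit{Necessity.} Suppose $\log V_n\geq\beta n$ along a subsequence, with $\beta>0$. We restrict to this subsequence and use the maps $\psi_t$ of Section 3. By (\ref{wind}) and Proposition \ref{local} with $U=\M$, there is $t_0\geq1$ such that
\begin{equation}\label{spread}
\rho_2(\psi_t,y)^2>\epsilon_0\quad\text{for all }t\geq t_0,\ y\in\N.
\end{equation}
Fix an integer $J\geq2$ with $\ell(b+1)/J\leq\sqrt{\epsilon_0}/8$. Then fix a ball $O$ about $y_0=\gamma(0)$, of radius at most $\sqrt{\epsilon_0}/8$, whose volume $p$ satisfies $p\leq1/2$ and $4p\log J<\beta$.

Let $X$ be uniform. Independently, let $Y$ equal $y_0$ with probability $p$ and be uniform on $\N$ otherwise. By homogeneity, $R_0=\int_\N\rho(\cdot,z)^2$ does not depend on $z$. Hence
\begin{equation*}
R^*=(1-p)R_0,\qquad R(\phi)-R^*=p\,\rho_2(\phi,y_0)^2.
\end{equation*}
Let $S=\{i:Y_i\in O\}$. Then $|S|/n\to1-(1-p)^2<2p$. By Dirichlet's approximation theorem \cite{cassels}, there is an integer $1\leq k\leq J^{b+|S|}$ for which all $kt_0\tau_j$, and all $kt_0\Theta(X_i)$ with $i\in S$, lie within $1/J$ of integers. Take the least such $k$ and put $\psi=\psi_{kt_0}$. With probability tending to one, $\DD(\psi)\leq CJ^{4pn}\leq V_n$. Also $\HH(\psi)\leq C$.

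By (\ref{wind}), the loss of $\psi$ at each $i\in S$ is at most $\epsilon_0/16$. Now condition on $S$ and the data it indexes, which determine $\psi$. The remaining data are independent and uniform on $\M\times(\N\setminus O)$. By (\ref{spread}), their expected loss is at most $(R_0-p\epsilon_0)/(1-p)$. Hoeffding's inequality gives
\begin{equation*}
R_n(\psi)\leq\frac{p\epsilon_0}{8}+(1-p)(R_0-p\epsilon_0)+o_p(1)\leq R^*-\frac{3p\epsilon_0}{8}+o_p(1).
\end{equation*}
Since $\lambda_n\to0$, we have $R_n(\hat\phi)\leq R^*-p\epsilon_0/4$ with probability tending to one. Corollary \ref{over}(b), with $h_n=s_n$ and $\phi_0=y_0$, now gives $R(\hat\phi)-R^*\geq pc_0$ with probability tending to one.
\end{proof}

\subsection{Asymptotic Error}

Rates require the conditional Fr\'echet mean to be well separated. For $0<a\leq1/4$ and $B>0$, let $\mathcal{P}(a,B)$ consist of the laws for which $X$ has a density bounded below by $a$, and some smooth $\phi^*$ with $\DD(\phi^*)+\HH(\phi^*)\leq B$ satisfies, almost surely,
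\begin{equation}\label{growth}
\E\big[\rho(Y,z)^2-\rho(Y,\phi^*(X))^2\,\big|\,X\big]\geq a\,\rho(z,\phi^*(X))^2\quad\forall z\in\N.
\end{equation}
Growth conditions of this kind are customary in Fr\'echet regression \cite{pm,schotz}. They imply $R(\phi^*)=R^*$ and
\begin{equation}\label{margin}
R(\phi)-R^*\geq a\,\E\,\rho(\phi(X),\phi^*(X))^2\geq a^2\rho_2(\phi,\phi^*)^2.
\end{equation}

\begin{thm}\label{rate}
Let $d\leq3$ and $\lambda_n=n^{-4/(4+d)}$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\N$ is normal homogeneous, $\M$ has no nonzero parallel vector field, and $V_n=\infty$.
\item[(b)] $\N$ is normal homogeneous, $V_n\to\infty$ and $\log V_n=o(n)$.
\item[(c)] $\N$ is arbitrary, $V_n\to\infty$ and $V_n^{d/2}=o(n)$.
\end{enumerate}
Then, uniformly over $\mathcal{P}(a,B)$,
\begin{equation*}
a^2\,\E\,\rho_2(\hat\phi,\phi^*)^2\leq\E R(\hat\phi)-R^*\leq Cn^{-4/(4+d)}.
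\end{equation*}
Conversely, every estimator $\tilde\phi$ has $\sup_{\mathcal{P}(a,B)}\E\,\rho_2(\tilde\phi,\phi^*)^2\geq cn^{-4/(4+d)}$.
\end{thm}

We use the following combination of \cite[Lemma 3.4.2]{vdvw} with Talagrand's inequality \cite{bousquet}. Let $\mathcal{F}$ be a class of continuous functions on $\M\times\N$ with $|f|\leq D^2$ and $Pf^2\leq\sigma^2$. Suppose $\log\mathsf{N}(\delta,\mathcal{F})\leq(s/\delta)^{d/2}$ for all $\delta>0$, where $\sigma\leq s$ and $d\leq3$. Let $P_n$ be the empirical measure. Then with probability at least $1-e^{-x}$,
\begin{equation}\label{maximal}
\sup_{\mathcal{F}}|(P_n-P)f|\leq C\left(\frac{s^{d/4}\sigma^{1-d/4}}{\sqrt n}+\frac{(s/\sigma)^{d/2}}{n}+\sigma\sqrt{\frac xn}+\frac xn\right).
\end{equation}

\begin{proof}[Proof of Theorem \ref{rate}]
Write $\lambda=\lambda_n$. As the loss is bounded, we may assume that $n$ is large, so that $\phi^*\in\Phi_n$.

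\textit{Step 1: localization.} The sequence $\Phi_n$ is small. This follows from Theorem \ref{coercive} and (\ref{entropy}) in case (a), from (\ref{logentropy}) in case (b), and from (\ref{entropy}) in case (c). By equicontinuity, there is a ball $U$ on which each map in $\{\DD+\HH\leq B\}$ stays within $\sqrt{\epsilon_0}/2$ of a constant. By (\ref{ulln}), (\ref{basic}) and (\ref{margin}), we have $\rho_2(\hat\phi,\phi^*)^2\leq\epsilon_0\vol(U)/4$ except with probability $Ce^{-cn}$. Proposition \ref{local} then gives
\begin{equation}\label{localized}
\PP(\hat\phi\notin\mathcal{K})\leq Ce^{-cn},\qquad\mathcal{K}=\{\DD\leq K_U(1+\HH)\}.
\end{equation}

\textit{Step 2: peeling.} Put $f_\phi(x,y)=\rho(y,\phi(x))^2-\rho(y,\phi^*(x))^2$ and $T(\phi)=R(\phi)-R^*+\lambda\HH(\phi)$. For $u\geq1$, let $\mathcal{F}_u=\{f_\phi:\phi\in\mathcal{K},\ T(\phi)\leq u\lambda\}$. By (\ref{margin}) and (\ref{entropy}), inequality (\ref{maximal}) applies to $\mathcal{F}_u$ with $\sigma^2=Cu\lambda$ and $s=Cu$. Since $n^{-1}=\lambda^{1+d/4}$, its first two terms are at most
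\begin{equation*}
C\lambda\big(u^{1/2+d/8}+u^{d/4}\big)\leq C\lambda u^{7/8}.
\end{equation*}
The exponent is below one, so the penalty dominates although (\ref{sobolev}) is linear in $\HH$ rather than in $\HH^{1/2}$. Take $x=cun\lambda$ with $c$ small. There is then $u_0\geq2(B+1)$ such that for every $u\geq u_0$,
\begin{equation*}
\PP\Big(\sup_{\mathcal{F}_u}|(P_n-P)f|>u\lambda/4\Big)\leq e^{-cun\lambda}.
\end{equation*}
Comparing $\hat\phi$ with $\phi^*$ gives $T(\hat\phi)\leq(B+1)\lambda+|(P_n-P)f_{\hat\phi}|$. If $\hat\phi\in\mathcal{K}$ and $2^{j-1}u\lambda<T(\hat\phi)\leq2^ju\lambda$ with $j\geq1$, the supremum over $\mathcal{F}_{2^ju}$ must therefore exceed $2^ju\lambda/4$. Summing over $j$,
\begin{equation}\label{tail}
\PP\big(\hat\phi\in\mathcal{K},\ T(\hat\phi)>u\lambda\big)\leq Ce^{-cun\lambda}\quad\text{for }u\geq u_0.
\end{equation}
Integrate in $u$, using $n\lambda\geq1$. Together with (\ref{localized}), this proves the upper bound.

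\textit{Step 3: the lower bound.} Choose $r>0$ so that balls of radius at most $5r$ are strongly convex and $\Hess\rho(\cdot,y)^2\geq I$ within distance $5r$ of any $y$. Let $\gamma$ be a unit speed geodesic. Given a function $f$ on $\M$ with $|f|\leq1/2$, let $X$ be uniform and let $Y=\gamma(\pm r)$ with probabilities $(1\pm f(X))/2$.

We check (\ref{growth}) for $\phi^*=\gamma\circ(rf)$ and $a=1/4$. On the ball of radius $4r$ about $\gamma(0)$, the conditional risk has Hessian at least $I$ and has $\phi^*(X)$ as a critical point, which suffices. At a point $z$ with $t=\rho(z,\gamma(0))\geq4r$, the left side of (\ref{growth}) is at least $(t-r)^2-r^2\geq t^2/2$, while $\rho(z,\phi^*(X))\leq5t/4$.

Now let $h=n^{-1/(4+d)}$. In a chart, take $f=\delta h^2\sum_j\pm g((x-x_j)/h)$, with a fixed smooth bump $g$ and on the order of $h^{-d}$ disjoint supports. For small fixed $\delta$, all these laws lie in $\mathcal{P}(a,B)$ by (\ref{chain}). Changing one sign moves $P$ by at most $C\delta^2h^{4+d}=C\delta^2/n$ in squared Hellinger distance. It moves $\phi^*$ by at least $c\delta^2h^{4+d}$ in $\rho_2^2$, on the corresponding support. Assouad's lemma \cite{tsybakov} gives the lower bound $ch^4$.
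\end{proof}

\subsection{Homotopy}

Convergence of the risk says nothing about topology by itself. Indeed, the bump maps in Proposition \ref{consistency} approach the Bayes risk and are all homotopic to a constant. The spline estimator does better because its energy stays bounded.

\begin{cor}
In the setting of Theorem \ref{rate}, uniformly over $\mathcal{P}(a,B)$,
\begin{equation*}
\PP\big(\hat\phi\text{ is not homotopic to }\phi^*\big)\leq C\exp\big(-cn^{d/(4+d)}\big).
\end{equation*}
\end{cor}
\begin{proof}
By (\ref{localized}) and (\ref{tail}), outside an event of this probability we have $\hat\phi\in\mathcal{K}$, $\HH(\hat\phi)\leq u_0$ and $\rho_2(\hat\phi,\phi^*)^2\leq u_0\lambda_n/a^2$. Both maps then lie in one fixed equicontinuous class, on which small $L^2$ distance implies small uniform distance. For large $n$, the uniform distance is below the injectivity radius of $\N$. Moving along the unique minimizing geodesics from $\hat\phi(x)$ to $\phi^*(x)$ gives a homotopy.
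\end{proof}

\end{document}
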